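\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ER}{\exists\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Complexity Lower Bounds and a Disconnected Stabilizer Set for Affine Coprime-Factor Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qiu recently showed that common stabilizability of a nondegenerate square
affine coprime-factor segment, by real-rational controllers of unrestricted
order, is decidable by quantifier elimination, and covered all stabilizers
by an atlas with a countable index.  We prove limits on improving both
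results.  For rational input coefficients, and with the input-output
dimension $n$ part of the input, the decision problem is complete for the
existential theory of the reals.  The lower bound embeds static output
feedback exactly into one repeated zero of the segment and applies a
theorem of Liu.  For $n=2$ the problem is NP-hard even when the plants are
triangular and the endpoint determinant has only simple zeros.  On this
subclass, for every fixed $0<\varepsilon<1$, it is NP-hard to approximate
the length of the stabilizable initial part of the segment within a factor
$2^{L^{1-\varepsilon}}$, where $L$ is the input length.  The reduction for
$n=2$ uses binary-encoded coefficients and the reality of the controller.
Finally, we exhibit a segment of stable diagonal $2\times2$ plants whose
common stabilizers form infinitely many connected components.
\end{abstract}

\section{Introduction}

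This paper concerns the cost of stabilizing a segment of square plants
whose stable right-coprime factors depend affinely on one real parameter.
One proper real-rational controller, of any order, must serve the whole
segment.  We ask how hard it is to decide whether such a controller exists,
and how simple a description of all of them can be.

For scalar plants, a conformal map of the cut plane turns problems of this
kind into Nevanlinna--Pick interpolation \cite{KT,Ghosh,CL23}.  Cui and
Lindquist gave an interpolation construction for multivariable segments
whose endpoint determinant has simple zeros \cite{CL24a,CL24b}.  Qiu
\cite{Qiu} then treated all nondegenerate square segments.  He encodes
stabilizability by a finite semialgebraic seed, decides it by quantifier
elimination, and covers all stabilizers by an atlas with a countable family
of centers.  He asserts no complexity bound and leaves practical solvers
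open.  The underlying function theory is that of the tangential spectral
Nevanlinna--Pick problem \cite{BFT}.  For $2\times2$ spectral interpolation,
Agler, Lykova, and Young obtained a criterion in the form of a quadratic
semidefinite program \cite{ALY}.

The familiar hardness results in robust control have two sources.  One is a
growing number of uncertain parameters \cite{PR,Nem,BYDM}.  The other is a
restriction on the controller, such as the requirement that it be static
\cite{BT}.  Static output feedback stabilization without bounds on the gain
was recently proved NP-hard \cite{Lof,ACNT,BS}, and Liu proved it complete
for the existential theory of the reals, $\ER$ \cite{Liu}.  Sets of static
gains can also have nontrivial topology \cite{BMM,Lee}, although, being
semialgebraic, they have finitely many components.  A segment has neither
source of difficulty: there is one parameter, and the controller has no
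order or structure constraint.  The rational undecidability theorem for
three plants \cite{BG} concerns a different family and is not a
running-time bound.  These results therefore leave room for an efficient
test and a Youla-type parameterization for segments.

We prove three results that limit these possibilities.  All segments
satisfy the standing hypotheses of \cite{Qiu} and have rational
coefficients.

\begin{enumerate}
\item \emph{Exact complexity in variable dimension.}
When $n$ is part of the input, common stabilizability is $\ER$-complete
(Theorem~\ref{thm:er}).  Thus Qiu's reduction to real polynomial feasibility
can be reversed in polynomial time.  The new step is an exact simulation of
static output feedback by a segment with one repeated zero.  Hardness then
follows from \cite{Liu}, and membership from the seed criterion of
\cite{Qiu}.

\item \emph{Hardness and inapproximability in size two.}
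The problem is NP-hard for upper triangular $2\times2$ plants whose endpoint
determinant has only simple zeros.  It is also NP-hard to approximate the
length of their stabilizable initial subsegment within a factor
$2^{L^{1-\varepsilon}}$, where $L$ is the binary input length and
$0<\varepsilon<1$ is fixed (Theorem~\ref{thm:two} and
Corollary~\ref{cor:two}).  The proof does not use static feedback.  It
exploits a sign change that real controllers cannot avoid; every instance
it produces is feasible if complex coefficients are allowed.

\item \emph{No finite atlas.}
One explicit segment of stable diagonal $2\times2$ plants has a stabilizer
set with infinitely many components in the $H^\infty$ norm
(Theorem~\ref{thm:components}).  Finitely many continuous charts with
connected domains cannot cover it.
\end{enumerate}

Several tools are borrowed.  The conformal map is used as in \cite{KT}, and
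the Schwarz lemma for the spectral radius is classical \cite{Ves}.
Conjugation by matrices such as $\diag(1,z)$ is familiar in spectral
interpolation \cite{AY}.  Encoding a subset sum by a drop in the degree of
an interpolating polynomial is an idea from polynomial reconstruction
\cite{GRS}.  Sign obstructions on the real axis go back to parity
interlacing \cite{YBL} and appear in \cite[Proposition~5]{Qiu}.

\section{Problem formulation and standard facts}

\subsection{The plant class and the input model}

We work in the disk variable $z=(1-s)/(1+s)$, so that $s=\infty$ becomes
$z=-1$.  Let $\mathcal R$ be the ring of real-rational functions with no
pole in the closed unit disk $\overline{\mathbb D}$.  The spectrum and the
spectral radius of a matrix $X$ are $\sigma(X)$ and $\rho(X)$.  A
\emph{segment} is given by $N_0,D_0,N_1,D_1\in\mathcal R^{n\times n}$ through
\[
N_\lambda=(1-\lambda)N_0+\lambda N_1,\qquad
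D_\lambda=(1-\lambda)D_0+\lambda D_1,\qquad
P_\lambda=N_\lambda D_\lambda^{-1},\qquad 0\le\lambda\le1.
\]
The \emph{standing hypotheses} of \cite{Qiu} require each pair
$(N_\lambda,D_\lambda)$ to be right coprime, each $P_\lambda$ to be proper,
and the \emph{endpoint determinant}
\[
\det\mathcal M,\qquad
\mathcal M=\begin{bmatrix}N_0&N_1\\D_0&D_1\end{bmatrix},
\]
not to vanish identically.  A proper controller with left-coprime
factorization $K=D_c^{-1}N_c$ stabilizes $P_\lambda$ exactly when
$N_cN_\lambda+D_cD_\lambda$ is invertible at every point of
$\overline{\mathbb D}$ \cite{Vid}.  Controllers are real-rational unless
stated otherwise.  Define the \emph{margin}
\[
\mu_*=\sup\{\mu\in[0,1]:\text{ one controller stabilizes }P_\lambda
\text{ for all }0\le\lambda\le\mu\}.
\]

An input of the problem \textsc{Segment} consists of four polynomial
matrices in $z$ that satisfy the standing hypotheses.  All coefficients are
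rational and are listed in binary, and $L$ is the total length.  The
question is whether the whole segment has a common stabilizer.  Polynomial
factors are no restriction, since a common stable denominator can be
cleared.  The class $\ER$ consists of the problems reducible in polynomial
time to real solvability of a system of integer polynomial equations and
inequalities.  It contains NP.

\subsection{Segments through the zero plant}

All our constructions have the form
\begin{equation}
(N_0,D_0)=(0,I),\qquad (N_1,D_1)=(T,I+F_0),
\label{eq:form}
\end{equation}
with real polynomial matrices $T$ and $F_0$.  Put
$\Omega=\mathbb C\setminus(-\infty,-1]$.  The next lemma specializes the
usual normalization \cite[Proposition~1]{Qiu}.

\begin{lem}[Standard reduction]\label{lem:form}
Suppose that $\det T\not\equiv0$ and that, for all $\lambda\in(0,1]$ and
$z\in\overline{\mathbb D}$,
\begin{equation}
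\det(I+\lambda F_0(-1))\ne0,\qquad
\ker T(z)\cap\ker(I+\lambda F_0(z))=\{0\}.
\label{eq:hyp}
\end{equation}
Then \eqref{eq:form} satisfies the standing hypotheses.  For $0<\mu\le1$, a
controller $K$ stabilizes all $P_\lambda$ with $0\le\lambda\le\mu$ if and
only if $K\in\mathcal R^{n\times n}$ and
\[
\sigma(\mu F(z))\subset\Omega\quad(z\in\overline{\mathbb D}),
\qquad\text{where }F=F_0+KT.
\]
\end{lem}

\begin{proof}
The two conditions in \eqref{eq:hyp} give properness and coprimeness, and
$\det\mathcal M=\pm\det T$.  Stabilizing $P_0=0$ means that $D_c$ is
invertible over $\mathcal R$, so we may take $(N_c,D_c)=(K,I)$.  Then
$N_cN_\lambda+D_cD_\lambda=I+\lambda F$.  This is invertible for all
$\lambda\in[0,\mu]$ exactly when $F$ has no eigenvalue in
$(-\infty,-1/\mu]$.
\end{proof}

The function
\[
\varphi(\zeta)=\frac{4\zeta}{(1-\zeta)^2}=4\zeta+8\zeta^2+\cdots
\]
maps $\mathbb D$ conformally onto $\Omega$, and
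$|\varphi(\zeta)|\le16|\zeta|$ for $|\zeta|\le1/2$.  If
$F\in\mathcal R^{n\times n}$ has spectrum in $\Omega$ on
$\overline{\mathbb D}$, the holomorphic functional calculus defines
$\varphi^{-1}(F)$.  This matrix is analytic near $\overline{\mathbb D}$, and
its eigenvalues are the images of those of $F$ under $\varphi^{-1}$.

\begin{lem}[Standard spectral Schwarz lemma]\label{lem:schwarz}
Let $F\in\mathcal R^{n\times n}$ have spectrum in $\Omega$ on
$\overline{\mathbb D}$, and let $F(0)=0$.  Then $\rho(F'(0))<4$, and
$\rho(F(z))\le16|z|$ for $|z|\le1/2$.
\end{lem}

\begin{proof}
The matrix $G(z)=z^{-1}\varphi^{-1}(F(z))$ is analytic near
$\overline{\mathbb D}$, with $G(0)=F'(0)/4$ and
$c=\max_{|z|=1}\rho(G(z))<1$.  The maximum principle gives
$|\tr G(z)^q|\le nc^q$ for all $q\ge1$.  Since
$\rho(X)=\limsup_q|\tr X^q|^{1/q}$, we have $\rho(G)\le c$ on the disk.  Both
assertions follow.
\end{proof}

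\section{Static output feedback inside one repeated zero}
\label{sec:er}

Lemma~\ref{lem:schwarz} constrains one Taylor coefficient of the closed
loop, whatever the order of the controller.  We choose $T$ so that this
coefficient ranges over the closed-loop matrices of a static feedback
problem.

Let $A$ be a rational $n\times n$ matrix, and let $B$ and $C$ be rational
matrices with $n$ rows and $n$ columns, respectively.  Let $\Pi_B$ and
$\Pi_C$ be the orthogonal projections onto the ranges of $B$ and $C^T$.  They
are rational and computable in polynomial time.  The closed-loop matrices
$A+BZC$, with $Z$ a real gain, form the affine space
\[
\mathcal X=A+\Pi_B\,\mathbb R^{n\times n}\,\Pi_C .
\]
Write $\Pi'=I-\Pi$ for either projection, and define
\begin{equation}
\begin{gathered}
E_B=\Pi_B+z\Pi_B',\qquad E_C=\Pi_C+z\Pi_C',\\
Y_0=4zA+8z^2A^2+z^3(8A^2-4A),\\
F_0=E_B^{-1}Y_0E_B,\qquad T=zE_CE_B.
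\end{gathered}
\label{eq:sof}
\end{equation}
Because $zE_B^{-1}=z\Pi_B+\Pi_B'$, both $F_0$ and $T$ are polynomial of
degree at most four.

\begin{prop}[Exact embedding]\label{prop:embed}
The segment \eqref{eq:form} with data \eqref{eq:sof} satisfies the standing
hypotheses.  The map $K\mapsto A+\tfrac14\Pi_BK(0)\Pi_C$ sends its set of
common stabilizers onto $\{X\in\mathcal X:\rho(X)<1\}$.  In particular, one
set is empty if and only if the other is.
\end{prop}

\begin{proof}
The determinant of $T$ is a power of $z$.  The polynomials
$\det(I+\lambda F_0)$ and $\det(I+\lambda Y_0)$ coincide, and
$Y_0(0)=Y_0(-1)=0$.  This proves \eqref{eq:hyp}.  For
$K\in\mathcal R^{n\times n}$ and $F=F_0+KT$, put
\begin{equation}
Y=E_BFE_B^{-1}=Y_0+zE_BKE_C\in\mathcal R^{n\times n}.
\label{eq:Y}
\end{equation}
The characteristic polynomials of $Y(z)$ and $F(z)$ agree for $z\ne0$, and
at $z=0$ by continuity.

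If $K$ is a common stabilizer, Lemma~\ref{lem:schwarz} applies to $Y$.  Hence
$Y'(0)/4=A+\tfrac14\Pi_BK(0)\Pi_C$ has spectral radius less than one.

Conversely, let $X\in\mathcal X$ with $\rho(X)<1$, and put
$Y=\varphi(zX)=4zX(I-zX)^{-2}$.  This matrix lies in
$\mathcal R^{n\times n}$ and has spectrum in $\Omega$ on
$\overline{\mathbb D}$.  With
\[
W=Y-Y_0=4z(X-A)+8z^2(X^2-A^2)+O(z^3),
\]
the solution of \eqref{eq:Y} is
\[
K=\frac{\Pi_BW\Pi_C}{z}
+\frac{\Pi_B'W\Pi_C+\Pi_BW\Pi_C'}{z^2}
+\frac{\Pi_B'W\Pi_C'}{z^3}.
\]
Now $\Pi_B'(X-A)=0$ and $(X-A)\Pi_C'=0$.  The identity
$X^2-A^2=(X-A)X+A(X-A)$ then gives $\Pi_B'(X^2-A^2)\Pi_C'=0$.  So none of
the three terms has a pole at zero, and $K\in\mathcal R^{n\times n}$.  By
Lemma~\ref{lem:form}, $K$ is a common stabilizer.  Its image is $Y'(0)/4=X$.
\end{proof}

\begin{thm}[Exact complexity]\label{thm:er}
With $n$ part of the input, \textsc{Segment} is $\ER$-complete.  It remains
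so when $P_0=0$, all factors have degree at most four, and $\det\mathcal M$
is a monomial.
\end{thm}

\begin{proof}
Membership is proved in Appendix~\ref{app:member}.  For hardness we use
\cite[Theorem~1]{Liu}: given rational matrices $A_1,B_1,C_1$, it is
$\ER$-complete to decide whether some real $Z_1$ makes
$X_1=A_1+B_1Z_1C_1$ Hurwitz.

We pass to the disk by the usual Cayley transform.  Let $\tau$ be one plus
the sum of the absolute values of the entries of $A_1$, and put
\[
J=(\tau I-A_1)^{-1},\quad A=2\tau J-I,\quad B=2\tau JB_1,\quad C=C_1J,
\quad Q=C_1JB_1.
\]
The matrix $\tau I-X_1$ is invertible exactly when $I-Z_1Q$ is, and in that
case the resolvent identity gives
\begin{equation}
(\tau I+X_1)(\tau I-X_1)^{-1}=A+BZC,\qquad Z=(I-Z_1Q)^{-1}Z_1.
\label{eq:cayley}
\end{equation}
Thus a Hurwitz $X_1$ yields $\rho(A+BZC)<1$.  Conversely, if
$\rho(A+BZC)<1$, then
\[
0\ne\det(I+A+BZC)=\det(2\tau J)\det(I+ZQ).
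\]
The gain $Z_1=(I+ZQ)^{-1}Z$ satisfies \eqref{eq:cayley}, so $X_1$ is Hurwitz.
Proposition~\ref{prop:embed} completes the reduction.
\end{proof}

\begin{rem}
Unless $\mathrm{NP}=\ER$, stabilizable segments do not all have certificates
of polynomial bit length that can be checked in polynomial time.  This
applies to seeds, controllers, and any other certificate format.
\end{rem}

\section{Hardness in size two with simple zeros}
\label{sec:two}

Section~\ref{sec:er} uses a growing dimension and a repeated zero.  We now
dispense with both.  The problem \textsc{Partition} asks whether given
positive integers $a_0,\dots,a_{m-1}$ admit signs $s_j\in\{1,-1\}$ with
$\sum_js_ja_j=0$.  It is NP-complete \cite{Karp}, and we may assume $m\ge3$.

\begin{thm}[Gap reduction]\label{thm:two}
From a \textsc{Partition} instance of length $L_0$ and an integer $k\ge1$,
one can compute, in time polynomial in $L_0$ and $k$, a $2\times2$ input of
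\textsc{Segment} of length at most $kL_0^{O(1)}$ with the following
properties.  Its factors are upper triangular.  Its endpoint determinant has
exactly $10m$ zeros, all simple and in $\mathbb D$.  Moreover:
\begin{enumerate}
\item[(i)] if a partition exists, the whole segment has a common stabilizer
that is a polynomial in $z$ of degree at most $26m$;
\item[(ii)] if no partition exists, no proper real-rational controller
stabilizes all $P_\lambda$ with $0\le\lambda\le2^{-k}$.
\end{enumerate}
\end{thm}

The proof studies the curve traced by the eigenvalues of $F=F_0+KT$.  Zeros
in the first column of $T$ force this curve through prescribed points.  Zeros
in the second column come in close pairs and force the entry $F_{12}$ to
change sign.  Where that entry vanishes, $F$ is real and triangular, so its
eigenvalues are real.  Four prescribed points and three such reality tests
confine a scaled derivative $t_j$ of $\tr F$ to a small neighborhood of
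$\pm1$.  A contour integral then forces $\sum_ja_jt_j$ to be small.

\subsection{The construction}

Throughout, $j$ ranges over $0,\dots,m-1$.  Put
\begin{equation}
\begin{gathered}
\omega(x)=\prod_j(x-j),\qquad v_j=a_j\,\omega'(j)^2,\qquad
H=(2m)^m\sum_ja_j,\\
r=2^{k+14m}H^4,\qquad c=r^{-(4m-3)},\qquad \Lambda=r^{8m},\\
\eta=\Lambda^{-2},\qquad \gamma=\eta^2/2,\qquad \theta=\Lambda^{-40}.
\end{gathered}
\label{eq:params}
\end{equation}
Then $1\le v_j\le H^2$ and $\Lambda\ge2^{1000}H^{96}$.  We use the magnified
variable $x=r^2z$.  The four prescribed points $(x,w)$ attached to $j$ are
\begin{equation}
\bigl(j,\ \theta(1+\eta)\bigr),\qquad
\bigl(j+\theta^5,\ \theta(1-\eta)\bigr),\qquad
\bigl(j\pm i\theta/v_j,\ 0\bigr).
\label{eq:points}
\end{equation}
The test abscissas are
\[
\mathcal Y_j=\{\,j+\theta\xi/v_j:\ \xi=-\gamma,\ \gamma,\ 1/\gamma\,\},
\qquad \mathcal Y=\bigcup_j\mathcal Y_j.
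\]
Define polynomials with rational coefficients by
\[
\begin{aligned}
b_0(x)&=\prod_j\bigl((x-j)^2+\theta^2/v_j^2\bigr),&\qquad
b_1(x)&=b_0(x)\,\omega(x)\,\omega(x-\theta^5),\\
d(x)&=\prod_{y\in\mathcal Y}(x-y),&
b_2(x)&=d(x-\theta^5)\,d(x+\theta^5).
\end{aligned}
\]
The points of $\mathcal Y_j$ lie within $1/4$ of $j$.  Their distances from
$j$ and from each other are at least $\theta\gamma/v_j>3\theta^5$.  Hence
$b_1b_2d$ has $13m$ distinct zeros, all in $|x|<m$, and
\begin{equation}
d(y-\theta^5)\,d(y+\theta^5)<0\qquad(y\in\mathcal Y).
\label{eq:sign}
\end{equation}
Let $u\in\mathbb Q[x]$ be the polynomial of degree at most $4m$ whose graph
contains all the points \eqref{eq:points} and the point $(-r^2,0)$.  The
segment is \eqref{eq:form} with
\begin{equation}
F_0(z)=c\begin{bmatrix}u(r^2z)&d(r^2z)\\0&0\end{bmatrix},\qquad
T(z)=c\begin{bmatrix}b_1(r^2z)&0\\0&b_2(r^2z)\end{bmatrix}.
\label{eq:instance}
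\end{equation}

We check \eqref{eq:hyp}.  At a zero of $b_1$, the kernel of $T$ is spanned by
$e_1$, and $(I+\lambda F_0)e_1=(1+\lambda cu)e_1\ne0$ because $u\ge0$ there.
At a zero of $b_2$, it is spanned by $e_2$, and $(I+\lambda F_0)e_2$ has
second coordinate one.  Finally, $\det(I+\lambda F_0(-1))=1$.  The endpoint
determinant is $\det T$, which has $4m+6m$ simple zeros.

All nodes and prescribed values have $O(m\log r)$ bits.  The coefficients in
\eqref{eq:instance} arise from $O(m)$ of them by products and Lagrange's
formula.  They therefore have $m^{O(1)}\log r\le kL_0^{O(1)}$ bits and are
computable in polynomial time.

\subsection{A local binary choice}

Let $f(x,w)=w^2-2h(x)w+p(x)$ vanish at the points \eqref{eq:points}.  In the
coordinates $x=j+\theta\xi/v_j$ and $w=\theta W$, the curve $f=0$ is close to
a member of the pencil of conics
\[
W^2-2(1+t\xi)W+(1-\eta^2)(1+\xi^2)=0,\qquad t=h'(j)/v_j.
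\]
One quarter of the discriminant of this equation in $W$ is
\begin{equation}
\delta(t,\xi)=2\gamma(1+\xi^2)+2t\xi+(t^2-1)\xi^2.
\label{eq:delta}
\end{equation}
For $|t|\le\Lambda$, the tests at $\xi=\pm\gamma$ essentially require
$|t|\le1$, and the test at $\xi=1/\gamma$ requires $|t|\ge1$.  The precise
statement follows; its estimates are in Appendix~\ref{app:local}.

\begin{lem}[Binary choice]\label{lem:local}
Fix $j$.  Let $h$ and $p$ be analytic near the disk $|x-j|\le1$, real on its
real diameter, and bounded on it by $\Lambda$.  Suppose that
$f=w^2-2hw+p$ vanishes at the four points \eqref{eq:points}, and put
$t=h'(j)/v_j$.  Then $|h(j)|\le2\theta$, and the following hold.
\begin{enumerate}
\item[(a)] If for each $y\in\mathcal Y_j$ there is a real $x$ with
$|x-y|\le\theta^5$ such that $f(x,\cdot)$ has real roots, then
$\bigl||t|-1\bigr|\le1/\Lambda$.
\item[(b)] If $\bigl||t|-1\bigr|\le\theta$, then $f(y,\cdot)$ has real roots
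for each $y\in\mathcal Y_j$.
\end{enumerate}
\end{lem}

\subsection{From a controller to a partition}

\begin{proof}[Proof of Theorem~\ref{thm:two}(ii)]
Put $\mu=2^{-k}$, and suppose that $K$ stabilizes $P_\lambda$ for
$0\le\lambda\le\mu$.  Write $F(z)=F_0(z)+K(z)T(z)=c\,\Phi(r^2z)$, and let
\[
h=\tfrac12\tr\Phi,\qquad p=\det\Phi,\qquad f(x,w)=w^2-2h(x)w+p(x).
\]
At each zero of $b_1$ we have $\Phi e_1=ue_1$.  Thus $f$ vanishes at all the
points \eqref{eq:points}.

\emph{Step 1: a bound independent of $K$.}
By Lemma~\ref{lem:form}, $G=\varphi^{-1}(\mu F)$ is defined and has spectrum
in $\mathbb D$.  Both $\frac12\tr G$ and $\det G$ are therefore bounded by one
on the disk.  One eigenvalue of $G(0)$ is the number $\zeta_1\in(0,1)$ with
$\varphi(\zeta_1)=\mu c\theta(1+\eta)$.  Since
$\varphi(\zeta_1)\ge4\zeta_1$, we have $\zeta_1\le\theta$, and then
$\zeta_1\ge\mu c\theta/16$.  The function $\det G$ vanishes at
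$z=\pm i\theta/(v_0r^2)$.  Dividing by the two Blaschke factors gives
$|\det G(0)|\le\theta^2$.  The other eigenvalue of $G(0)$ thus has modulus at
most $16\theta/(\mu c)\le16\Lambda\theta$.

In particular, $|\frac12\tr G(0)|$ and $|\det G(0)|$ are at most $1/64$.  An
analytic function $\psi$ bounded by one on the disk satisfies
$|\psi(z)|\le|\psi(0)|+|z|$, by the Schwarz--Pick inequality.  For
$|z|\le1/64$ this gives
\[
\rho(G(z))\le|\tr G(z)|+|\det G(z)|^{1/2}
\le\frac1{16}+\frac1{\sqrt{32}}<\frac14.
\]
Since $|\varphi(\zeta)|<2$ for $|\zeta|\le1/4$, we obtain
\begin{equation}
\rho(\Phi(x))\le\frac2{\mu c}=2^{k+1}r^{4m-3}\le r^{4m-2}
\qquad(|x|\le r^2/64).
\label{eq:apriori}
\end{equation}
Hence $|h|,|p|\le\Lambda$ on this disk, which contains every disk
$|x-j|\le1$.

\emph{Step 2: the signs.}
At each zero of $b_2$ we have $\Phi_{12}=d$.  By \eqref{eq:sign}, for each
$y\in\mathcal Y$ the real function $\Phi_{12}$ vanishes somewhere in
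$[y-\theta^5,y+\theta^5]$.  There $\Phi$ is a real triangular matrix, so
$f(x,\cdot)$ has real roots.  By Lemma~\ref{lem:local}, the numbers
$t_j=h'(j)/v_j$ satisfy $|t_j-s_j|\le1/\Lambda$ for some signs $s_j$, and
$|h(j)|\le2\theta$.

\emph{Step 3: the sum.}
Let $R=r^2/64$, so that $R\ge2m$.  The residue theorem gives
\[
\frac1{2\pi i}\oint_{|x|=R}\frac{h(x)}{\omega(x)^2}\,dx
=\sum_j\left(a_jt_j-\frac{h(j)\,\omega''(j)}{\omega'(j)^3}\right).
\]
By \eqref{eq:apriori}, the modulus of the left side is at most
\[
R\cdot2^{k+1}r^{4m-3}\,(2/R)^{2m}=\frac{2^{k+14m-5}}{r}\le\frac1{32}.
\]
Also $|\omega'(j)|\ge1$ and
$|\omega''(j)/\omega'(j)|=2\bigl|\sum_{l\ne j}(j-l)^{-1}\bigr|\le2m$.
Therefore
\[
\Bigl|\sum_js_ja_j\Bigr|\le\frac1{32}+4m^2\theta+\frac1\Lambda\sum_ja_j<1.
\]
The sum on the left is an integer, so it is zero and a partition exists.
\end{proof}

\subsection{From a partition to a controller}

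We first construct the characteristic polynomial and then realize it.  The
first step is Lagrange interpolation, carried out in
Appendix~\ref{app:interp}.

\begin{lem}[A characteristic polynomial with small roots]\label{lem:interp}
Let $s_j\in\{-1,0,1\}$ satisfy $\sum_js_ja_j=0$.  There are real polynomials
$h,p$ of degree less than $3m$ such that $f=w^2-2hw+p$ vanishes at all the
points \eqref{eq:points}, $|h'(j)/v_j-s_j|\le\theta$ for every $j$, and
\begin{equation}
|h(x)|\le2H^3r^{4m-4},\qquad |p(x)|\le H^8r^{8m-8}\qquad(|x|\le r^2).
\label{eq:hp}
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:two}(i)]
Apply Lemma~\ref{lem:interp} to the signs of a partition.  Both bounds in
\eqref{eq:hp} are at most $\Lambda$.  By Lemma~\ref{lem:local}(b),
$f(y,\cdot)$ has a real root $w_y$ for every $y\in\mathcal Y$.  Choose a
polynomial $\alpha$ of degree less than $13m$ with
\[
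\alpha=u\ \text{ at the zeros of }b_1,\qquad
\alpha=2h\ \text{ at the zeros of }b_2,\qquad
\alpha(y)=w_y\quad(y\in\mathcal Y).
\]
The data are symmetric under conjugation, so $\alpha$ is real.  The
polynomial $f(x,\alpha(x))$ vanishes at the zeros of $b_1$ and of $d$, and is
therefore divisible by $b_1d$.  Define the real polynomial matrix
\[
K(z)=\begin{bmatrix}
(\alpha-u)/b_1&0\\[1mm]
-f(x,\alpha)/(b_1d)&(2h-\alpha)/b_2
\end{bmatrix}_{x=r^2z},
\]
of degree at most $26m$.  Then $F=F_0+KT$ equals $c\,\Phi(r^2z)$, where
\[
\Phi=\begin{bmatrix}\alpha&d\\-f(x,\alpha)/d&2h-\alpha\end{bmatrix},
\qquad \tr\Phi=2h,\qquad \det\Phi=p.
\]
By \eqref{eq:hp}, on the closed unit disk,
\begin{equation}
\rho(F)\le c\,\bigl(2|h|+|p|^{1/2}\bigr)\le\frac{2H^4}{r}<2^{-k}.
\label{eq:small}
\end{equation}
Lemma~\ref{lem:form} shows that $K$ stabilizes the whole segment.
\end{proof}

\subsection{Consequences}

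\begin{cor}[Size two]\label{cor:two}
\textsc{Segment} is NP-hard on upper triangular $2\times2$ inputs whose
endpoint determinant has only simple zeros.  For every fixed
$0<\varepsilon<1$, it is NP-hard to approximate $\mu_*$ on these inputs
within a multiplicative factor $2^{L^{1-\varepsilon}}$.
\end{cor}

\begin{proof}
For the first statement take $k=1$.  For the second, write $L\le kq$ with $q$
an integer polynomially bounded in $L_0$, and take
$k=(3q)^{\lceil1/\varepsilon\rceil}$.  Then
$2L^{1-\varepsilon}\le2qk^{1-\varepsilon}<k$.  An approximation within the
stated factor therefore separates $\mu_*=1$ from $\mu_*\le2^{-k}$.
\end{proof}

\begin{cor}[Real tangential spectral interpolation]
Given distinct points $z_l\in\mathbb D$ and vectors
$\mathbf v_l,\mathbf w_l\in\mathbb C^2$, all with rational real and imaginary
parts, it is NP-hard to decide whether some $F\in\mathcal R^{2\times2}$
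satisfies $F(z_l)\mathbf v_l=\mathbf w_l$ for all $l$ and $\rho(F)<1$ on
$\overline{\mathbb D}$.
\end{cor}

\begin{proof}
For \eqref{eq:instance}, membership of $F$ in $F_0+\mathcal R^{2\times2}T$
prescribes one column of $F$ at each zero of $\det T$.  A partition gives a
solution by \eqref{eq:small}.  A solution gives a common stabilizer by
Lemma~\ref{lem:form}, and hence a partition.
\end{proof}

\begin{rem}\label{rem:complex}
The obstruction in Theorem~\ref{thm:two}(ii) disappears if $K$ may have
complex coefficients.  For arbitrary $a_j$, apply Lemma~\ref{lem:interp} with
all $s_j=0$, and let $w_y$ be any complex root of $f(y,\cdot)$.  The
construction above gives a complex polynomial $K$ satisfying
\eqref{eq:small}.  Thus the margin for complex controllers can exceed the
margin for real controllers by an arbitrarily large factor.
\end{rem}

\section{An exact example with infinitely many components}
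\label{sec:example}

The atlas of \cite[Theorem~8]{Qiu} uses semialgebraic seeds, Schur
parameters, and a countable index.  The product of a semialgebraic set and a
convex set of Schur parameters has finitely many connected components.  The
following example shows that finitely many continuous charts on such
products cannot replace that atlas.

Let $z_0=10^{-4}$ and $J=\diag(1,-1)$.  In \eqref{eq:form} take $F_0=zJ/2$ and
$T=z^2(z-z_0)I$.  Then \eqref{eq:hyp} holds, and the plants
\begin{equation}
P_\lambda=\lambda z^2(z-z_0)
\diag\left(\frac1{1+\lambda z/2},\ \frac1{1-\lambda z/2}\right)
\label{eq:example}
\end{equation}
are stable.  Their set $\mathfrak K$ of common stabilizers lies in
$\mathcal R^{2\times2}$, and we give it the $H^\infty$ norm.

\begin{thm}[A winding invariant]\label{thm:components}
For the segment \eqref{eq:example} there is a locally constant surjection
$\iota:\mathfrak K\to\mathbb Z$.  Hence $\mathfrak K$ is not a continuous
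image of any space with finitely many connected components.  Every
$K\in\mathfrak K$ has McMillan degree at least $|\iota(K)|-1$.
\end{thm}

\begin{proof}
For $K\in\mathfrak K$ put
\[
X(z)=\frac{2(F_0+KT)}{z}=J+2z(z-z_0)K(z),\qquad
\Delta=(\tr X)^2-4\det X.
\]
Lemma~\ref{lem:schwarz} gives $\rho(X)\le32$, and so $|\Delta|\le4096$, for
$|z|\le1/2$.  Since $\Delta(0)=4$, the scalar Schwarz lemma gives
$|\Delta(z)-4|\le8200|z|<1$ for $|z|\le z_0$.  Thus $X(z)$ has distinct real
eigenvalues for $z\in[0,z_0]$.  The eigenline of the larger one depends
continuously on $(z,K)$ and equals $\mathbb Re_1$ at both endpoints.  Let
$\iota(K)$ be the degree of this loop in $\mathbb{RP}^1$.  It is locally
constant in $K$.

For surjectivity, consider
\[
V(\tau)=\begin{bmatrix}1-\tau^2&\tau^3-2\tau\\ \tau&1-\tau^2\end{bmatrix},
\qquad \det V=1.
\]
As $\tau$ runs over $[0,1]$, $V$ joins $I$ to the rotation through $\pi/2$,
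and its first column stays in the closed first quadrant.  Taking the first
column is a homotopy equivalence from $\mathrm{SL}_2(\mathbb R)$ to
$\mathbb R^2\setminus\{0\}$.  Hence $V$ is homotopic, with fixed endpoints, to
the path of rotations through $\pi\tau/2$.  For $q\in\mathbb Z$, the path
$V^{2q}$ is then homotopic to the path of rotations through $q\pi\tau$.  The
polynomial matrix
\[
X_q(z)=V(z/z_0)^{2q}\,J\,V(z/z_0)^{-2q}
\]
equals $J$ at $0$ and at $z_0$, so $K_q=(X_q-J)/(2z(z-z_0))$ is polynomial.
The matrix $F_0+K_qT=zX_q/2$ has eigenvalues $\pm z/2\in\Omega$.  Therefore
$K_q\in\mathfrak K$, and $\iota(K_q)=q$.

Finally, let $\iota(K)=q\ne0$.  The eigenline equals $\mathbb Re_1$ at no
fewer than $|q|-1$ points of $(0,z_0)$, and $K_{21}$ vanishes at each of them.
If $K_{21}$ vanished identically, $e_1$ would be an eigenvector throughout.
Its eigenvalue would remain the larger one by continuity, giving $q=0$.  So
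$K_{21}$ has degree at least $|q|-1$, and the same holds for $K$.
\end{proof}

\section{Scope and conclusion}

For nondegenerate square affine coprime-factor segments of variable size,
deciding stabilizability is polynomial-time equivalent to real polynomial
feasibility.  Fixing the size at two and excluding repeated zeros still leaves
an NP-hard problem, whose margin is hard to approximate even very coarsely.
In size two the stabilizer set can also require infinitely many connected
charts.

The size-two reduction starts from \textsc{Partition} and uses exponentially
close nodes.  It does not prove strong NP-hardness, and it does not exclude
efficient algorithms for well-separated data.  By Remark~\ref{rem:complex},
it gives no lower bound for interpolation with complex coefficients.  Its sign
argument is specific to $2\times2$ matrices, and we make no claim for other
fixed sizes.  We have not determined whether \textsc{Segment} is $\ER$-hard
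for some fixed $n$.

\appendix

\section{Membership in the existential theory of the reals}
\label{app:member}

We first state the finite seed criterion \cite[Theorem~6]{Qiu}.  Let
$\mathcal Z$ consist of $-1$ and the zeros of $\det\mathcal M$ in
$\overline{\mathbb D}$.  At each $\zeta\in\mathcal Z$ choose analytic matrices
$L_\zeta(t)$ and $R_\zeta(t)$, invertible at $t=0$, with
\begin{equation}
L_\zeta(t)\,\mathcal M(\zeta+t)\,R_\zeta(t)=S_\zeta(t)
=\diag(t^{\kappa_{\zeta,1}},\dots,t^{\kappa_{\zeta,2n}}).
\label{eq:smith}
\end{equation}
Let $m_\zeta=\max_l\kappa_{\zeta,l}$, increased by one at $\zeta=-1$, and write
$\mathcal C(Q)=(I+Q)(I-Q)^{-1}$.  Under the standing hypotheses, a common
stabilizer exists if and only if there are real numbers $\varrho>1$ and
$0<\gamma_1,\gamma_2<1$, and $n\times n$ jets $U,W_1,W_2$ of length $m_\zeta$
at the points $\zeta/\varrho$, with the following properties.
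\begin{enumerate}
\item The jets are conjugate-symmetric.  The constant terms of $U$ are
invertible, and their determinants have one sign at the real nodes.
\item The confluent Pick matrices of $W_1$ and $W_2$ are positive definite.
\item Let $A_\zeta(t)$ be the jet of
$U^{-1}\mathcal C(\gamma_1W_1)\mathcal C(\gamma_2W_2)U$ evaluated at
$(\zeta+t)/\varrho$.  Column $l$ of $[\,I\ \ A_\zeta\,]R_\zeta$ vanishes to
order at least $\kappa_{\zeta,l}$.
\item At $\zeta=-1$, let column $l$ of $\Gamma$ be the coefficient of
$t^{\kappa_{\zeta,l}}$ in that column.  The last $n$ columns of
$\Gamma L_{-1}(0)$ form an invertible matrix.
\end{enumerate}

A problem lies in $\ER$ if and only if it has a polynomial-time verification
algorithm on a real RAM, with a witness consisting of real numbers and
integers \cite{EHM}.  As a witness we take the distinct roots of
$\det\mathcal M$ with their multiplicities, the exponents
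$\kappa_{\zeta,l}$, the matrices $L_\zeta,R_\zeta$ modulo $t^q$ with
$q=1+\max_l\kappa_{\zeta,l}$, and the seed.  Complex numbers are stored as
pairs of reals.  Since $\sum_\zeta m_\zeta\le1+\deg\det\mathcal M$, the witness
has polynomially many entries.

The verifier checks the roots by multiplying out the linear factors.  It
checks that $L_\zeta(0)$ and $R_\zeta(0)$ are invertible and that
\eqref{eq:smith} holds modulo $t^q$.  This truncation suffices.  Indeed,
\[
S_\zeta+t^qE=(I+t^qES_\zeta^{-1})S_\zeta,
\]
and the first factor on the right is analytic and equals $I$ at $t=0$.
Absorbing its inverse into $L_\zeta$ makes \eqref{eq:smith} exact without
changing $R_\zeta$ or $L_\zeta(0)$.  Conditions 1, 3, and 4 require arithmetic
with truncated series and determinants.  Each Pick matrix has size
$n\sum_\zeta m_\zeta$ and is the unique solution of a linear Stein equation.
It can be computed and tested for positivity by Gaussian elimination.  All
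these steps take polynomially many real operations.

The standing hypotheses can themselves be checked in polynomial time.  Besides
$\det\mathcal M\not\equiv0$, they say that $\det D_\lambda(-1)\ne0$ and
$\det(N_\lambda^*N_\lambda+D_\lambda^*D_\lambda)>0$ for $0\le\lambda\le1$ and
$|z|\le1$.  This is a sentence of polynomial size in three real variables, and
such sentences are decidable in polynomial time \cite{BPR}.  Hence
\textsc{Segment} lies in $\ER$.

\section{Proof of Lemma~\ref{lem:local}}
\label{app:local}

Write $v=v_j\ge1$.  If $g$ is analytic and bounded by $M$ on $|x-j|\le1$,
Cauchy's estimates give, for $|x-j|\le1/2$,
\begin{equation}
|g(x)-g(j)|\le2M|x-j|,\qquad
|g(x)-g(j)-g'(j)(x-j)|\le2M|x-j|^2.
\label{eq:cauchy}
\end{equation}
They also give $|t|\le\Lambda$.  From $|h|,|p|\le\Lambda$ alone we obtain
\begin{equation}
|f(j+\theta^5,w)-f(j,w)|\le4\Lambda\theta^5\qquad(|w|\le1/2).
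\label{eq:shift}
\end{equation}

Let the roots of $f(j,\cdot)$ be $\theta(1+\eta)$ and $\theta W$.  Taking
$w=\theta(1-\eta)$ in \eqref{eq:shift} gives
$2\eta\theta^2|1-\eta-W|\le4\Lambda\theta^5$, so $|W-(1-\eta)|\le\theta$.
Hence
\[
|h(j)/\theta-1|\le\theta,\qquad |p(j)/\theta^2-(1-\eta^2)|\le2\theta.
\]
In particular, $|h(j)|\le2\theta$.

Let $x=j+\theta\xi/v$ with $\xi$ real and $|\xi|\le\Lambda^5$.  This range
includes the three test values.  By \eqref{eq:cauchy},
\[
|h(x)/\theta-(1+t\xi)|\le\theta+2\Lambda\theta\xi^2\le\Lambda^{12}\theta.
\]
Since $p$ vanishes at $j\pm i\theta/v$, we can write
$p(x)=((x-j)^2+\theta^2/v^2)g(x)$, and the maximum principle gives
$|g|\le2\Lambda$ on the disk.  Thus $p(x)/\theta^2=(1+\xi^2)g(x)/v^2$, and
\eqref{eq:cauchy} yields
\[
|p(x)/\theta^2-(1-\eta^2)(1+\xi^2)|
\le(1+\xi^2)(4\Lambda\theta|\xi|+2\theta)\le\Lambda^{17}\theta.
\]
Now $\delta(t,\xi)=(1+t\xi)^2-(1-\eta^2)(1+\xi^2)$ and
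$|1+t\xi|\le2\Lambda^6$.  Consequently,
\begin{equation}
\left|\frac{h(x)^2-p(x)}{\theta^2}-\delta(t,\xi)\right|
\le\Lambda^{12}\theta(4\Lambda^6+1)+\Lambda^{17}\theta\le\Lambda^{-20}.
\label{eq:approx}
\end{equation}

(a) The function $h^2-p$ is bounded by $2\Lambda^2$ on $|x-j|\le1$, so its
derivative is bounded by $4\Lambda^2$ on $|x-j|\le1/2$.  It is nonnegative at a
point within $\theta^5$ of each $y\in\mathcal Y_j$.  Hence
$(h^2-p)(y)/\theta^2\ge-4\Lambda^2\theta^3\ge-\Lambda^{-20}$.  By
\eqref{eq:approx},
\[
\delta(t,\xi)\ge-2\Lambda^{-20}\ge-\gamma^2
\qquad(\xi=-\gamma,\ \gamma,\ 1/\gamma).
\]
Choose $\xi=\pm\gamma$ so that $t\xi=-\gamma|t|$.  Then \eqref{eq:delta} and
$|t|\le\Lambda$ give
\[
|t|\le1+\gamma^2+\gamma t^2/2\le1+1/\Lambda.
\]
Next take $\xi=1/\gamma$ and multiply by $\gamma^2$.  This gives
$t^2-1+2\gamma(1+\gamma^2+t)\ge-\gamma^4$.  Since $|t|\le2$, it follows that
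$t^2\ge1-8\gamma$.  Therefore $|t|\ge1-8\gamma\ge1-1/\Lambda$.

(b) Let $s=\pm1$ with $|t-s|\le\theta$.  We have
$\delta(s,\xi)\ge2\gamma(1+\xi^2)-2|\xi|$.  The right side equals $2\gamma^3$
at $\xi=\pm\gamma$ and $2\gamma$ at $\xi=1/\gamma$.  Moreover,
\[
|\delta(t,\xi)-\delta(s,\xi)|\le2\theta|\xi|+3\theta\xi^2\le\Lambda^{-20}.
\]
Since $2\gamma^3=\Lambda^{-12}/4>2\Lambda^{-20}$, inequality
\eqref{eq:approx} shows that $h^2-p>0$ on $\mathcal Y_j$.\qed

\section{Proof of Lemma~\ref{lem:interp}}
\label{app:interp}

Let $\|g\|$ be the sum of the absolute values of the coefficients of a
polynomial $g$.  This norm is submultiplicative, and
$|g(x)|\le\|g\|\,r^{2\deg g}$ for $|x|\le r^2$.  Directly from the definitions,
\[
\|\omega\|\le H,\qquad \|b_0\|\le H^2,\qquad a_j|\omega'(j)|\le H.
\]
Each Lagrange basis polynomial for the nodes $j$, or for the nodes
$j+\theta^5$, has norm at most $(2m)^{m-1}$.  An interpolant of degree less
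than $m$ with values bounded by $M$ at either set of nodes therefore has norm
at most $HM$.

Define $g_1$ and $g_2$, of degree less than $m$, by
\[
g_1(j)=s_ja_j\,\omega'(j),\qquad g_2(j)=\frac{(1-\eta^2)\theta^2}{b_0(j)}.
\]
The coefficient of $x^{m-1}$ in $g_1$ is
$\sum_jg_1(j)/\omega'(j)=\sum_js_ja_j=0$, so $\deg g_1\le m-2$.  Since
$b_0(j)\ge\theta^2/v_j^2$, we have $0<g_2(j)\le H^4$.  Put
\[
h_0=\theta+\omega g_1,\qquad p_0=b_0g_2,\qquad f_0=w^2-2h_0w+p_0.
\]
Then $\deg h_0\le2m-2$ and, because $m\ge3$, $\deg p_0\le3m-1\le4m-4$.  Also
$\|h_0\|\le1+H^3$ and $\|p_0\|\le H^7$.  Hence
\begin{equation}
|h_0|\le(1+H^3)r^{4m-4}\le\Lambda,\qquad |p_0|\le H^7r^{8m-8}\le\Lambda
\qquad(|x|\le r^2).
\label{eq:h0}
\end{equation}
By construction, $h_0'(j)=s_jv_j$, the roots of $f_0(j,\cdot)$ are
$\theta(1\pm\eta)$, and $f_0(x,0)=0$ at the zeros of $b_0$.

It remains to correct $f_0$ at the second point of \eqref{eq:points}.  Define
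$g_3$, of degree less than $m$, by
\[
g_3(j+\theta^5)=
\frac{f_0\bigl(j+\theta^5,\theta(1-\eta)\bigr)}{2\theta\eta\,b_0(j+\theta^5)}.
\]
By \eqref{eq:shift} and \eqref{eq:h0}, the numerator has modulus at most
$4\Lambda\theta^5$.  Also
$b_0(j+\theta^5)\ge\theta^2/(2v_j^2)\ge\theta^2/\Lambda$.  So these values are
bounded by $2\Lambda^4\theta^2$, and
\begin{equation}
|b_0(x)g_3(x)|\le2H^3\Lambda^4\theta^2\,r^{6m}\le\theta\qquad(|x|\le r^2).
\label{eq:correction}
\end{equation}
Set $f=f_0+(w-\theta(1+\eta))\,b_0g_3$, that is,
\[
h=h_0-\tfrac12b_0g_3,\qquad p=p_0-\theta(1+\eta)\,b_0g_3.
\]
The added term vanishes at the first point and at the two nonreal points of
\eqref{eq:points}, and it cancels $f_0$ at the second.  The bounds
\eqref{eq:hp} follow from \eqref{eq:h0} and \eqref{eq:correction}.  Finally,
Cauchy's estimate on $|x-j|\le1$, applied to \eqref{eq:correction}, gives
$|h'(j)-s_jv_j|\le\theta$.\qed

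\end{document}
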